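# THE ASYMPTOTIC DISTRIBUTION OF THE SUPREMUM OF THE STANDARDIZED EMPIRICAL DISTRIBUTION FUNCTION ON SUBREGIONS IN HIGHER DIMENSIONS

Claude

*Autonomous unpublished manuscript*

Jaeschke (1979) obtained extreme value limits for suprema of the standardized empirical distribution function of real observations over regions $\varepsilon_n<F(u)<\delta_n$. We solve the same problem when $F$ is a product of $d\ge2$ continuous distribution functions and the logarithmic volume of the region has the full order $(\log n)^d$. No further restriction is placed on $\varepsilon_n\ge0$.

The distribution functions of the one-sided and two-sided suprema are approximated uniformly by the product of a Gaussian and a Poisson factor. The $d$-dimensional form of Jaeschke's limit law holds if and only if $n\varepsilon_n-\kappa\log\log n-\kappa'\log\log\log n\to\infty$, with explicit constants $\kappa,\kappa'$. The upper Studentized statistic needs no truncation. For the two-sided Studentized statistic the critical truncation is found to first order.

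*AMS subject classifications.* Primary 62E20; Secondary 60F05, 60G70.

*Key words and phrases.* Standardized multivariate empirical distribution function, extreme value distribution, Poisson process, Ornstein–Uhlenbeck field, phase transition.

## 1. Introduction.

Let $X_1,X_2,\dots$ be independent random vectors in $\mathbb R^d$ whose distribution function (df) $F$ is a product of continuous marginals, and let $F_n$ be the empirical df. For $d=1$, Jaeschke (1979) and Eicker (1979) proved extreme value limits for the supremum of $F_n-F$ divided by its true or estimated standard deviation. Jaeschke's theorem covers subintervals $\varepsilon_n<F(u)<\delta_n$, and $\varepsilon_n$ may be arbitrarily small. Later one-dimensional results are collected in Csörgő and Horváth (1993).

The closest work for $d\ge2$ is Einmahl (1996). He showed that on the whole space the limit is of another type, namely a transform of an exponential variable. Almost sure results for truncated regions are given in Einmahl (1987) and Einmahl and Mason (1988). We know of no limit distribution for such regions. It is therefore natural to ask how much must be cut off to restore Jaeschke's law, and what happens if less is cut off.

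Our theorem answers both questions with one formula. On a logarithmic scale the region has an interior with volume of order $(\log n)^d$, where the process is nearly Gaussian. It also has a lower boundary with area of order $(\log n)^{d-1}$, where the counts have the heavier Poisson tails. The two parts are asymptotically independent, and we determine the contribution of each. A related competition of scales occurs for scan statistics on the line; see Kabluchko and Wang (2014) and Ying and Zhou (2019).

We give no rate of convergence, and we do not treat dependent coordinates.

## 2. Main results.

Let $d\ge2$ and $0\le\varepsilon_n\le\delta_n\le1$. Put

$$V_n(u)=n^{1/2}(F_n(u)-F(u))\,[F(u)(1-F(u))]^{-1/2}.$$

Let $\hat V_n(u)$ be the same expression with $F_n$ inside the square bracket, and $\hat V_n(u)=0$ if $F_n(u)\in\{0,1\}$. The suprema of $V_n$, $|V_n|$, $\hat V_n$, $|\hat V_n|$ over $\varepsilon<F(u)<\delta$ are denoted by $V_n(\varepsilon,\delta)$, $W_n(\varepsilon,\delta)$, $\hat V_n(\varepsilon,\delta)$, $\hat W_n(\varepsilon,\delta)$. Further,

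$$L=\log n,\qquad \ell=\log\log n,\qquad k_n=n\varepsilon_n,\qquad E(t)=\exp(-e^{-t}),$$

$$a_n=(2d\ell)^{1/2},\qquad b_n=a_n^2+(2d-1)\log a_n-\tfrac12\log2\pi,\qquad t_n(t)=(t+b_n)/a_n,$$

$$\rho_n=\frac1{2^d(d-1)!}\int_{f_n(\varepsilon_n)}^{f_n(\delta_n)}\frac{(\log 1/v)^{d-1}}{v(1-v)^d}\,dv,\qquad f_n(v)=(n^{-1}\vee v)\wedge(1-n^{-1}).$$

We write $\varphi$ for the standard normal density, $\mathrm{Poi}(s)$ for a Poisson variable with mean $s$, and $\pi_j(s)=e^{-s}s^j/j!$.

*The critical constants.* Let $\psi(\theta)=(1+\theta)\log(1+\theta)-\theta$ and $\hat\psi(\theta)=\theta-\log(1+\theta)$. Both $\psi(\theta)/\theta^2$ and $\hat\psi(\theta)/\theta^2$ decrease strictly from $\frac12$ to $0$ on $(0,\infty)$. Let $\vartheta$ and $\hat\vartheta$ be the respective points where they equal $(d-1)/(2d)$, and put

$$\kappa=\frac{2d}{\vartheta^2},\qquad \kappa'=\frac{d-\frac32-(d-\frac12)\vartheta^{-1}\log(1+\vartheta)}{(1+\vartheta/2)\log(1+\vartheta)-\vartheta},\qquad \hat\kappa=\frac{2d(1+\hat\vartheta)}{\hat\vartheta^2}.$$

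For $d=2$ these are about $0.236$, $-0.108$ and $3.98$.

*The cluster constant.* For $\theta>0$ let

$$\beta=\beta(\theta)=\frac{2(1+\theta)}{2+\theta},\qquad q(\theta)=\frac{e^{2\theta/(2+\theta)}}{1+\theta}.$$

The function $q$ decreases strictly from $1$ to $0$. With independent standard exponential variables $\xi_{il},\xi'_{il}$, define for $1\le i\le d$ and integers $h\ge0$

$$Y_i(h)=\sum_{l=1}^h\big((1+\theta)\xi_{il}-\beta\big),\qquad Y_i(-h)=\sum_{l=1}^h(\beta-\xi'_{il}).$$

For $h\in\mathbb Z^d$ let $Y(h)=\sum_iY_i(h_i)$, and put

$$p_r(\theta)=\mathbb P\Big(Y(h)>0\text{ for all }h\ne0\text{ with }\sum_ih_i\ge-r\Big),\qquad H(\theta)=\sum_{r\ge0}q(\theta)^rp_r(\theta).$$

*The Poisson term.* For an integer $m\ge1$ and $x>0$, let $\sigma$ solve $\sigma+x\sigma^{1/2}=m$, and put

$$\lambda_n(m,x)=\frac{(mL)^{d-1}}{(d-1)!}\,\mathbb P(\mathrm{Poi}(\sigma)\ge m).$$

If $k_n>2\kappa\ell$, set $Q_n(x)=0$. Otherwise set

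$$Q_n(x)=H(x\sigma^{-1/2})\,\lambda_n(m,x)\qquad\text{with } m=\big\lfloor k_n+x(k_n(1-\varepsilon_n))^{1/2}\big\rfloor+1 .$$

**THEOREM.** *Let $F$ be a product of $d\ge2$ continuous df's, let $\rho_n/L^d\to c>0$, and put $G_n(x)=cL^dx^{2d-1}\varphi(x)$. Then, uniformly in $x\ge1$,*

$$\mathbb P(V_n(\varepsilon_n,\delta_n)\le x)=\exp[-G_n(x)-Q_n(x)]+o(1),\tag{1}$$

$$\mathbb P(W_n(\varepsilon_n,\delta_n)\le x)=\exp[-2G_n(x)-Q_n(x)]+o(1),\tag{2}$$

$$\mathbb P(\hat V_n(\varepsilon_n,\delta_n)\le x)=\exp[-G_n(x)]+o(1).\tag{3}$$

*If $\liminf k_n/\ell>\hat\kappa$, then also*

$$\mathbb P(\hat W_n(\varepsilon_n,\delta_n)\le x)=\exp[-2G_n(x)]+o(1).\tag{4}$$

*If $\limsup k_n/\ell<\hat\kappa$, then (4) fails, and for some $\eta>0$*

$$\mathbb P\big(\hat W_n(\varepsilon_n,\delta_n)\le(1+\eta)a_n\big)\to0.\tag{5}$$

**REMARKS.**

1. We have $G_n(t_n(t))\to ce^{-t}$. For $d=1$ the quantities $a_n,b_n,c$ are those of Jaeschke (1979). His theorem for $c>0$ is then (1)–(4) with $Q_n=0$ and no condition on $k_n$.

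2. Suppose that $1\wedge L^{-1}\log(1/\varepsilon_n)\to\alpha_1$ and $1\wedge L^{-1}\log(1/\delta_n)\to\alpha_2$. The part $v>\frac12$ of the integral $\rho_n$ is $O(L)$, so
$$c=(\alpha_1^d-\alpha_2^d)/(2^dd!).$$

3. The case $k_n\sim\hat\kappa\ell$ of the two-sided Studentized statistic is left open.

**EXAMPLE 1.** Let $\varepsilon_n\equiv0$, $\delta_n\equiv1$. Then $m=1$ and $\sigma\sim x^{-2}$ as $x\to\infty$, and $H(\infty)=1$ by Lemma 5 below. So (2) gives, for $\xi>0$,

$$\mathbb P\big(W_n(0,1)\le\xi L^{(d-1)/2}\big)\to\exp\big[-1/((d-1)!\,\xi^2)\big].$$

This is the case treated by Einmahl (1996). By (3), however, $\hat V_n(0,1)$ obeys Jaeschke's law with $c=1/(2^dd!)$.

**EXAMPLE 2.** Let $\delta_n\equiv1$ and $k_n=\gamma L^{-(d-1)/j}$, with $\gamma>0$ and an integer $j\ge1$. Then $k_n^{1/2}V_n(\varepsilon_n,1)$ has a limit law on $[j-1,j]$ with an atom at $j$. For $j-1<\xi<j$ its df is

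$$\exp\Big[-\frac{j^{d-1}}{(d-1)!\,j!}\big(\gamma j^2/\xi^2\big)^j\Big].$$

Both corollaries are under the assumptions of the theorem.

**COROLLARY 1.** *Let $t\in\mathbb R$. Each of the relations*

$$\mathbb P(V_n(\varepsilon_n,\delta_n)\le t_n(t))\to[E(t)]^c,\qquad \mathbb P(W_n(\varepsilon_n,\delta_n)\le t_n(t))\to[E(t)]^{2c}$$

*holds if and only if $\Delta_n=k_n-\kappa\ell-\kappa'\log\ell\to\infty$.*

**COROLLARY 2.** *Let $k_n/\ell\to\gamma\in(0,\kappa)$, and let $\xi>(2d)^{1/2}$ solve $\gamma\psi(\xi\gamma^{-1/2})=d-1$. Then $\ell^{-1/2}V_n(\varepsilon_n,\delta_n)\to_{\mathbb P}\xi$, and the mass of the largest atom of $V_n(\varepsilon_n,\delta_n)$ stays bounded away from $0$. Hence no linear transformations lead to a continuous limit df. The same holds for $W_n$.*

**PROOF OF THE THEOREM.** After transforming the coordinates, $F$ is uniform on the unit cube. For $u\in(0,\infty)^d$ put $|u|=u_1\cdots u_d$ and $y_i=-\log u_i$. We call $s(u)=n|u|$ the *size* of $u$, $w=(y_1,\dots,y_{d-1})$ its *shape*, and $N(u)=nF_n(u)$ its *count*.

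The positive constants $C,c_1$ may change from line to line, and "whp" means with probability tending to 1. All assertions can be checked along subsequences, so we may assume that the limits $\alpha_1>\alpha_2$ of Remark 2 exist.

With $A=2d+8$ we divide the cube into

$$\mathcal S=\{s\le\ell^2\},\qquad \mathcal B=\{s>L^A,\ |u|<1/L\},$$

and the remainder $\mathcal M$. Under $F$, the sum $\sum y_i$ is gamma distributed. So for $L^{-d}\le S\le\ell^2$ the expected number of observations of size at most $S$ is $O(SL^{d-1})$. In particular, whp none has size at most $L^{-d}$.

We first discard $\mathcal M$ and most of $\mathcal S$, and then treat $\mathcal B$ by Gaussian approximation. The main work is in Lemmas 6–8, which deal with the lower boundary.

**LEMMA 1.** *Whp, $|V_n|\vee|\hat V_n|<a_n$ on $\mathcal M$.*

**PROOF.** Divide $\{|u|\le\frac12\}$ into cells by the unit cubes in the coordinates $y$. Divide $\{|u|>\frac12\}$ into the cells $2^{-j-1}\le1-|u|<2^{-j}$. On each cell $v(u)=n|u|(1-|u|)$ varies by a bounded factor.

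The boxes $(0,u]$ of a cell of the first kind lie in one set of probability at most $Cv(u)/n$. For the second kind the same is true of their complements. For a VC class of sets contained in a set of probability $p$, the expected supremum of the absolute centered counts is at most $C(np)^{1/2}$ ([15], Theorems 2.6.7 and 2.14.1). Hence the supremum $Z$ of $|V_n|$ over any part of a cell has $\mathbb EZ\le C$.

If the centered summands of $V_n(u)$ are bounded by $b$, Bousquet's (2002) inequality gives

$$\mathbb P\big(Z\ge\mathbb EZ+(2z(1+2b\,\mathbb EZ))^{1/2}+bz/3\big)\le e^{-z}.$$

The part of $\mathcal M$ with $n(1-|u|)\ge\ell^2$ meets $O(L^{d-1}\ell)$ cells, and there $b\le C/\ell$. Taking $z=(d-\frac34)\ell$ shows that whp $|V_n|\le((2d-1)\ell)^{1/2}$ on this part. The assertion for $\hat V_n$ on this part follows from

$$\Big|\frac{F_n(1-F_n)}{F(1-F)}-1\Big|\le|V_n|\,v^{-1/2}.\tag{6}$$

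The part $1/\ell\le n(1-|u|)<\ell^2$ meets $O(\log\ell)$ cells, so there whp $|V_n|\le R=(\log\ell)^2$. If $F_n(u)<1$, then $n(1-F_n(u))\ge1$. Moreover either $n(1-F)\le4R^2$ or $1-F_n\ge(1-F)/2$. Thus $|\hat V_n|\le CR^2$.

Finally, whp $F_n(u)=1$ for all $u$ with $n(1-|u|)<1/\ell$. Then $|V_n(u)|\le1$ and $\hat V_n(u)=0$. □

Let $I(j,s)=j\log(j/s)-j+s$, and put

$$J(s,x)=I(s+xs^{1/2},s)=s\psi(xs^{-1/2}),\qquad \hat J(s,x)=I(j,s)\ \text{ where } j+xj^{1/2}=s.$$

We have $J=x^2\psi(\theta)/\theta^2$ with $\theta=xs^{-1/2}$, and $\hat J=x^2\hat\psi(\theta)/\theta^2$ with $\theta=xj^{-1/2}$. Both functions increase strictly in each argument and are homogeneous of degree one in $(s,x^2)$. Moreover

$$J(\kappa,(2d)^{1/2})=\hat J(\hat\kappa,(2d)^{1/2})=d-1.\tag{7}$$

**LEMMA 2.** *Fix $\gamma>\hat\kappa$. Whp the following hold for all $u\in\mathcal S$:*

(i) $-V_n(u)<a_n$ *and* $\hat V_n(u)<a_n$;

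(ii) $V_n(u)<a_n$ *if* $s(u)\ge2\kappa\ell$;

(iii) $-\hat V_n(u)<a_n$ *if* $s(u)\ge\gamma\ell$.

**PROOF.** We show that for each $\eta>0$, whp

$$\sup_{\mathcal S}I(N(u),s(u))\le(d-1+\eta)\ell.\tag{8}$$

Points of size at most $L^{-d}$ have count $0$ whp and cause no difficulty. Enclose every other $u\in\mathcal S$ between its neighbours $u^-\le u\le u^+$ on the grid of mesh $\ell^{-3}$ in $y$. This uses $O(L^{d-1}\ell^{3d+1})$ grid points.

At a fixed point, Chernoff's bound gives $\mathbb P(I(N,s)>z)\le2e^{-z}$. So whp (8) holds with $\eta/2$ at these grid points, and their counts are $O(\ell^2)$. By convexity in $j$,
$$I(N(u),s(u))\le\max_\pm I(N(u^\pm),s(u)).$$
Since $\partial I/\partial\log s=s-j=O(\ell^2)$, replacing $s(u)$ by $s(u^\pm)$ on the right costs $O(1/\ell)$. This proves (8).

On $\mathcal S$ the factors $1-F$ and $1-F_n$ are now $1-o(1)$. So (i) follows from $I(j,s)\ge(j-s)^2/(2(j\vee s))$, and (ii), (iii) follow from (7). □

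**LEMMA 3.** *Let $\mathcal B_n=\mathcal B\cap\{\varepsilon_n<|u|<\delta_n\}$. Uniformly in $x\ge1$,*

$$\mathbb P(\sup\nolimits_{\mathcal B_n}V_n\le x)=e^{-G_n(x)}+o(1),\qquad \mathbb P(\sup\nolimits_{\mathcal B_n}|V_n|\le x)=e^{-2G_n(x)}+o(1).$$

*This remains true after any uniform $o_{\mathbb P}(1/a_n)$ change of $V_n$ on $\mathcal B_n$, and for $\hat V_n$.*

**PROOF.** The function $G_n$ is unimodal and $G_n(1)\to\infty$. By monotonicity of df's it therefore suffices to obtain the limits $E^c(t)$ and $E^{2c}(t)$ at $x=t_n(t)$. These limits are continuous in $t$, which gives the statement on perturbations. With (6) it also gives the statement on $\hat V_n$.

Let $\mathcal W$ be a Brownian sheet. Then $U(y)=\mathcal W(u)|u|^{-1/2}$ is a stationary field with correlation $r(y)=\exp(-\sum|y_i|/2)$. We use Corollary 3.5 of Soja-Kukieła (2018), which for the field $U(2y)$ says the following. If $\Lambda$ is a Jordan set of positive volume, $x\to\infty$ and $(L/2)^dx^{2d-1}\varphi(x)\to\tau\in(0,\infty)$, then

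$$\mathbb P(\sup\nolimits_{L\Lambda}U\le x)\to\exp(-\tau\,\mathrm{vol}\,\Lambda).$$

For each small $\eta>0$, the image of $\mathcal B_n$ in the coordinates $y$ eventually lies between the two sets $L\{y\ge0:\alpha_2\pm\eta\le\sum y_i\le\alpha_1\mp\eta\}$. By Remark 2, the one-sided limit $E^c(t)$ therefore holds for $U$ on this image. It also holds on its neighbourhood of radius one in $\{y\ge0\}$.

Since $\mathbb E(U(y)-U(y'))^2\le\sum|y_i-y_i'|$, Dudley's entropy bound shows that the oscillation of $U$ on $[0,2L]^d$ over distances $O(L^{-1/4})$ is $O_{\mathbb P}(L^{-1/8}\ell^{1/2})$. We may thus pass between these sets and their grids of any mesh up to $L^{-1/4}$.

For the two-sided limit take the grid of mesh $L^{-1/4}$ and an independent copy $U'$. Interpolate linearly between the covariances of $(U,-U')$ and $(U,-U)$. The derivative of a normal df at $(x,\dots,x)$ with respect to one correlation is at most the corresponding bivariate density at $(x,x)$ ([13], proof of Theorem 4.2.1). The correlations that vary equal $-\zeta r(y-y')\le0$, $0\le\zeta\le1$, so this density is at most $e^{-x^2}(1-\zeta^2)^{-1/2}$. Hence

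$$\big|\mathbb P(\max|U|\le x)-\mathbb P(\max U\le x)^2\big|\le Ce^{-x^2}\sum_{y,y'}r(y-y')=O(L^{-2d}L^{3d/2})\to0.$$

It remains to compare $V_n$ with $U$. Use the grid of mesh $1/n$. By monotonicity of $N$, the suprema over $\mathcal B_n$ are enclosed, up to $O(n^{-1/2})(1+\max|V_n|)$, between the grid maxima over $\mathcal B_n$ and over its neighbourhood.

Consider a normalized sum of $n$ i.i.d. centered vectors in $\mathbb R^p$ whose coordinates have variance one and are bounded by $B$. By Proposition 2.1 of Chernozhukov, Chetverikov and Kato (2017), its probabilities of rectangles differ from the Gaussian ones by at most $C(B^2n^{-1}\log^7(pn))^{1/6}$. Here $B^2/n\le CL^{-A}$ and $\log p=O(L)$, so the error tends to $0$.

The Gaussian vector in question is $(\mathcal W(u)-|u|\mathcal W(1,\dots,1))[|u|(1-|u|)]^{-1/2}$. As $|u|\le C/L$, it differs from $U$ by $O_{\mathbb P}(L^{-1/2})$. □

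**LEMMA 4.** *Let $\Pi$ be a Poisson process of intensity $n$ on $(0,\infty)^d$, and let $V_n'$ be the standardized process of a uniform sample independent of $\Pi$. Up to an error $o(1)$ in total variation, the sample can be constructed so that it coincides with $\Pi$ on $\mathcal S$ and $\sup_{\mathcal B}|V_n-V_n'|=o_{\mathbb P}(1/a_n)$.*

**PROOF.** Let $X_1',X_2',\dots$ be independent uniform points, independent of $\Pi$. Keep the $\nu$ points of $\Pi$ in $\mathcal S$ and add the first $n-\nu$ of the $X_i'$ that fall outside $\mathcal S$. Given $\nu\le n$, this is a uniform sample conditioned to have $\nu$ points in $\mathcal S$. The total variation distance between the law of $\nu$ and the corresponding binomial law is at most $n(\mathrm{vol}\,\mathcal S)^2\to0$.

The new sample differs from $X_1',\dots,X_n'$ in $O_{\mathbb P}(\ell^2L^{d-1})$ points. On $\mathcal B$ this changes the standardized process by $O_{\mathbb P}(\ell^2L^{d-1-A/2})$. □

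**LEMMA 5.** *With $H(\infty)=1$, the function $H$ is positive and continuous on $(0,\infty]$.*

**PROOF.** Since $1<\beta<1+\theta$, all $2d$ random walks have positive drift. With positive probability they all stay positive, so $p_0>0$.

By the strong law, locally uniformly in $\theta$, only finitely many $h$ satisfy $Y(h)\le1$. Each $Y(h)$ with $h\ne0$ has a continuous law. Hence every $p_r$ is continuous, and so is $H$ on $(0,\infty)$.

As $\theta\to\infty$ we have $q\to0$ and $\inf_{h>0}Y_i(h)\to\infty$ a.s., while $\inf_{h\le0}Y_i(h)$ stays bounded below. Every $h\ne0$ with $\sum h_i\ge0$ has a positive coordinate. Thus $p_0\to1$. □

We now turn to the lower boundary, and $N(u)$ denotes the number of points of $\Pi$ in $(0,u]$. Call $u$ a *corner* if $N(u)\ge1$ and $u$ is the coordinatewise maximum of these points.

The coordinatewise maximum of $j$ points carries Lebesgue measure into $\prod_iju_i^{j-1}du_i$. By Mecke's formula ([12], Theorem 4.4), the corners of count $j$ therefore have intensity

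$$j^d\pi_j(s)\,dw\,ds/s.\tag{9}$$

The same formula gives the law $\mathbb P^{u,j}$ of $\Pi$ given such a corner at $u$. Outside $(0,u]$ the process is unchanged. Inside, take $j$ independent uniform points. Then, independently for each $i$, raise the $i$th coordinate of one randomly chosen point to $u_i$.

Let $x=x_n$ and integers $m=m_n\ge1$ be given. Put $g(s)=s+xs^{1/2}$, $s_j=g^{-1}(j)$ and $\theta_j=xs_j^{-1/2}$ for real $j>0$. Then

$$j=s_j(1+\theta_j)=x^2\,\frac{1+\theta_j}{\theta_j^2},\qquad \frac{d\log s_j}{d\log j}=\beta(\theta_j)\le2.\tag{10}$$

Write $\sigma=s_m$, $K=3\kappa$ and $\theta_*=(d/K)^{1/2}$. In Lemmas 6–8 we assume

$$x^2\ge d\ell,\qquad \sigma\le\tfrac52\kappa\ell,\qquad \theta_m\to\theta_0\in[\theta_*,\infty].\tag{11}$$

A corner is *high* if its count $j$ is at least $m$ and its size $s$ is less than $\tilde s_j=s_j\wedge K\ell$. Its *depth* is $m\log(s_j/s)$. By (9), the expected number of high corners of count $j$ per unit volume of shapes is

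$$\mu_j=j^{d-1}\,\mathbb P(\mathrm{Poi}(\tilde s_j)\ge j).$$

In particular $\lambda_n(m,x)=\mu_mL^{d-1}/(d-1)!$.

We shall count each cluster of high corners by its deepest member. This device is familiar from the clumping method (Aldous, 1989). A local description by one process for each face of a box appears in Chan (2009) for moving sums.

**LEMMA 6.** *There is $q_0<1$ such that, for large $n$, $\mu_{m+r}\le Cq_0^r\mu_m$ for all $r\ge0$. For fixed $r\ge1$ we have $\mu_{m+r}/\mu_m\to q(\theta_0)^r$, where $q(\infty)=0$. For fixed $r\ge0$ and large $n$, corners of depth greater than $z$ contribute at most $Ce^{-c_1z}\mu_{m+r}$ to $\mu_{m+r}$.*

**PROOF.** We always have $j/\tilde s_j\ge1+\theta_*$. For $s<j$,

$$\pi_j(s)\le\mathbb P(\mathrm{Poi}(s)\ge j)\le\pi_j(s)/(1-s/j),\tag{12}$$

and the upper bound is asymptotically exact if $j\to\infty$ and $s/j$ has a limit below 1. So $\mu_j$ is comparable to $\mu_j^*=j^{d-1}\pi_j(\tilde s_j)$, and

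$$\frac{\mu^*_{j+1}}{\mu^*_j}=\Big(1+\frac1j\Big)^{d-1}\frac{\tilde s_{j+1}}{j+1}\exp\int_j^{j+1}(j-\tilde s_v)\,d\log\tilde s_v .$$

If $s_j\ge K\ell$, this is at most $(1+o(1))/(1+\theta_*)$. Otherwise (10) bounds it by

$$(1+1/j)^{d-1}(1+\theta_{j+1})^{-1}\exp[2\theta_j/(2+\theta_j)].$$

Along a sequence with $\theta_j\to\infty$ this bound tends to $0$, because $\theta_{j+1}\ge\theta_j/2$. If $\theta_j$ stays bounded, then (10) gives $j\to\infty$ and $\theta_{j+1}\sim\theta_j$, and the bound is $q(\theta_j)+o(1)$. The ratio is therefore at most $q(\theta_*)+o(1)$, uniformly in $j$.

For $j=m+r$ with $r$ fixed, $s_j\le\sigma+r<K\ell$. If $\theta_0<\infty$, the above estimate is then an asymptotic equality. With (12) this gives the limit.

The last assertion follows from (12) and $\pi_j(s_je^{-z/m})\le\pi_j(s_j)e^{-(j-s_j)z/m}$. □

Let $T$ be a cube of shapes with side $\ell^2$. Divide it into cubes of side at most one. This shows that all boxes $(0,u]$ with shape in $T$ and size at most $S$ are covered by $O(\mathrm{vol}\,T)$ boxes with shape in $T$ and size $e^{d-1}S$. We call these the *covering boxes* for $S$.

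**LEMMA 7.** *Let $\lambda_n(m,x)\to\lambda_0\in(0,\infty)$. Fix $z_0>0$ and $r\ge0$, with $r=0$ if $\theta_0=\infty$, and put $j=m+r$. Consider high corners $u$ of count $j$ and depth at most $z_0$, whose shapes lie in $T$ at distance at least 1 from its boundary. Uniformly in such $u$,*

$$\mathbb P^{u,j}(\text{no deeper high corner has its shape in }T)\to p_r(\theta_0),$$

*where $p_0(\infty)=1$.*

**PROOF.** Since $m/\sigma\ge1+\theta_*$, we have $\mathbb P(\mathrm{Poi}(\sigma)\ge m)\le\sigma\wedge e^{-c_1m}$. As $\lambda_0>0$, it follows that $m\le C\ell$ and $\sigma\ge L^{-d}$. Note that if $r=0$, every other high corner has in its box a point outside $(0,u]$.

*Case 1: $m\le\ell^{1/2}$.* By (10), $\theta_0=\infty$, so $r=0$. From $\pi_m(\sigma)\ge(\sigma/em)^m$ and $\lambda_0<\infty$ we get $\sigma\le em\exp(-\ell^{1/2}/2)$.

By (10), a high corner of count at most $\ell^2$ has size at most $\sigma\ell^4$. The covering boxes for this size have total size $o(1)$, so whp they contain no point outside $(0,u]$.

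A high corner of larger count requires at least $\ell^2/2$ outside points in one covering box for $K\ell$. This has probability $O(\ell^{2d}e^{-\ell^2})$. So whp there is no other high corner with shape in $T$.

*Case 2: $m>\ell^{1/2}$.* Put $s=s(u)$ and $D(v)=\sum_i|\log(v_i/u_i)|$. We first prove

$$\lim_{M\to\infty}\limsup_{n\to\infty}\mathbb P^{u,j}\big(\text{some high corner }u'\text{ with shape in }T\text{ has }D(u')>M/m\big)=0.\tag{13}$$

Let $u'$ be such a corner. If its size is below $\sigma/e$, raise its last coordinate until the size is $\sigma/e$. The new point has $D\ge\frac12$, because $s\sim\sigma$. In either case the resulting point has $D>M/m$ and count at least $g$ of its size.

Round this point upwards to a point $v$ of the grid $\{(u_ie^{h_i/m})_i:h\in\mathbb Z^d\}$, and put $s'=s(v)$, $D=D(v)$. Then

$$D\ge(M-d)/m,\qquad \sigma/e\le s'\le2K\ell,\qquad N(v)\ge e^{-d/m}g(s').\tag{14}$$

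Fix a grid point satisfying the first two conditions, and let $\Gamma=xs'^{1/2}$. By (11), $\Gamma\ge c_1m$ and $s'\le C\Gamma$. Put $a=|u\wedge v|/|u|$ and $a'=|u\wedge v|/|v|$, so that $aa'=e^{-D}$ and $as=a's'$.

Raising coordinates of points cannot increase $N(v)$. Hence under $\mathbb P^{u,j}$, $N(v)$ is stochastically bounded by the independent sum

$$\mathrm{Bin}(j,a)+\mathrm{Poi}(s'(1-a')).$$

The bound on the depth of $u$ gives $j\le g(s)+C$. So the mean of this sum is

$$s'+a(j-s)\le s'+\Gamma e^{-D/2}+C,$$

and its variance is at most $C\Gamma(D\wedge1)$. The threshold in (14) is at least $s'+\Gamma-C\Gamma/m$. For large $M$ and $n$ it exceeds the mean by at least $c_1\Gamma(D\wedge1)$. By Bernstein's inequality, (14) has probability at most $\exp[-c_1m(D\wedge1)]$.

The grid points with $D\le1$ contribute at most $\sum_{\|h\|_1\ge M-d}e^{-c_1\|h\|_1}$. There are only $\ell^{O(1)}$ other relevant grid points, and each contributes at most $\exp(-c_1\ell^{1/2})$. This proves (13).

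It remains to examine the corners with $D\le M/m$. If $\theta_0=\infty$, the set $(0,ue^{M/m}]\setminus(0,u]$ has expected count $O(\sigma/m)\to0$. So whp there is no other high corner.

Let $\theta_0<\infty$. For each $i$, consider the points $X$ of $\Pi$ in $(0,ue^{M/m}]$ for which $m\log(X_i/u_i)\in[-M,M]$. With probability $1-O(1/m)$ no point occurs for two values of $i$.

Apart from one value at $0$, the $d$ sets of values $m\log(X_i/u_i)$ converge jointly to independent Poisson processes. This is the Poisson limit of the multinomial law. The rate is $\lim j/m=1$ on $[-M,0)$ and $\lim s/m=1/(1+\theta_0)$ on $(0,M]$.

The corners near $u$ are exactly those obtained by moving, for each $i$, the $i$th face to the $h_i$th of these values, counted with sign from $0$. Such a corner has count $j+\sum h_i$. By (10),
$$m\log(s_{j+\sum h_i}/s_j)\to\beta(\theta_0)\sum h_i.$$
So the amounts by which the depths of these corners fall short of the depth of $u$ converge jointly to the variables $Y(h)$.

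These corners have size below $K\ell$ and shape in $T$. One of them is thus a deeper high corner exactly when $\sum h_i\ge-r$ and its shortfall is negative. The $Y(h)$, $h\ne0$, have continuous laws. Letting $n\to\infty$ and then $M\to\infty$, and using (13), we obtain $p_r(\theta_0)$. □

**LEMMA 8.** *If $\lambda_n(m,x)\to\lambda_0\in[0,\infty]$, then*

$$\mathbb P(\text{there is no high corner in }(0,1]^d)\to\exp[-H(\theta_0)\lambda_0].$$

**PROOF.** Whp no point of $\Pi$ in the unit cube has size below $L^{-d}$. Then all corners in the cube have shapes in $\{w\ge0:\sum w_i\le L+d\ell\}$. Conversely, every high corner with shape in $\{w\ge0:\sum w_i\le L-\log(K\ell)\}$ lies in the cube. Both simplices have volume $(1+o(1))L^{d-1}/(d-1)!$.

By Lemma 6, the expected number of high corners per unit volume of shapes is at most $C\mu_m$. This settles the case $\lambda_0=0$. For $\lambda_0<\infty$ it also allows us to ignore any set of shapes of volume $o(L^{d-1})$.

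Let $0<\lambda_0<\infty$. Fill the smaller simplex, up to such a set, with cubes $T$ of side $\ell^2$ separated by gaps of width $3d\ell$. Let $A_T$ be the event that some high corner has its shape in $T$. On $A_T$ there is a.s. exactly one deepest such corner.

Thus $\mathbb P(A_T)$ is the integral against (9) of the probability in Lemma 7, summed over the counts. By Lemma 6, large counts and large depths contribute an arbitrarily small multiple of $\mu_m\mathrm{vol}\,T$. Shapes within distance 1 of the boundary contribute $o(\mu_m\mathrm{vol}\,T)$. Lemmas 6 and 7 therefore give

$$\mathbb P(A_T)=(H(\theta_0)+o(1))\,\mu_m\mathrm{vol}\,T .$$

Define $A_T'$ like $A_T$, but using only the points of $\Pi$ whose shapes are within sup-distance $d\ell$ of $T$. The events $A_T'$ are independent.

The events $A_T$ and $A_T'$ can differ only if an omitted point $X$ lies in a covering box $(0,v]$ for $K\ell$. Then $X_i<v_iL^{-d}$ for some $i<d$. Hence
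$$\sum_T\mathbb P(A_T\triangle A_T')=O(L^{d-1}\ell L^{-d})\to0.$$
Since $\max_T\mathbb P(A_T')\to0$ and $\sum_T\mathbb P(A_T')\to H(\theta_0)\lambda_0$, the assertion follows.

Finally let $\lambda_0=\infty$. Increasing $x$ with $m$ fixed can only remove high corners. It preserves (11) along subsequences and lowers $\lambda_n(m,x)$ continuously to $0$. So we can compare with arbitrarily large finite $\lambda_0$, and $\inf_{\theta\ge\theta_*}H(\theta)>0$ by Lemma 5. □

**PROOF OF (1)–(4).** It suffices to consider an arbitrary sequence $x=x_n\ge1$. If $x\le a_n$, then $G_n(x)\to\infty$, and both sides of each relation tend to $0$ by Lemma 3. So let $x>a_n$.

Lemmas 1–3 give (3) and (4). They also give (1) and (2) when $k_n>2\kappa\ell$.

Let $k_n\le2\kappa\ell$. Then $\alpha_1=1>\alpha_2$, so $n\delta_n>\ell^2$ for large $n$. By Lemmas 1 and 2, the only exceedances outside $\mathcal B_n$ that need be considered, in (1) as well as in (2), are those in

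$$\mathcal E=\{V_n(u)>x\text{ for some }u\text{ with }k_n<s(u)<K\ell\}.$$

By Lemma 4 we may compute $\mathcal E$ from $\Pi$ and treat it as independent of the suprema in Lemma 3. It remains to prove $\mathbb P(\mathcal E^c)=e^{-Q_n(x)}+o(1)$.

The function $\bar g(s)=s+x(s(1-s/n))^{1/2}$ increases on $[0,K\ell]$. The event $\mathcal E$ occurs exactly when the unit cube contains a corner of size $s<K\ell$ and count $j>\bar g(s\vee k_n)$. In one direction, shrink the box to the corner of its points. In the other, enlarge the box of the corner to a size just above $s\vee k_n$.

The condition on $j$ says that $j>\bar g(s)$ and $j\ge m$, with $m$ as in the definition of $Q_n$. Put $x'=x(1-K\ell/n)^{1/2}$. Then a high corner for $(m,x)$ in the cube implies $\mathcal E$, and $\mathcal E$ implies a high corner for $(m,x')$ in the cube.

Let $\sigma$ and $\sigma'$ belong to these two pairs. Then $\sigma\le k_n+1$ and $1\le\sigma'/\sigma\le(1-K\ell/n)^{-1}$. So along subsequences both pairs satisfy (11), with the same $\theta_0$.

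If $m>\ell^2$, both values of $\lambda_n$ are at most $(mL)^{d-1}e^{-c_1m}\to0$. If $m\le\ell^2$, their ratio lies between $1$ and $(\sigma'/\sigma)^m\to1$. Lemmas 8 and 5 complete the proof. □

**PROOF OF (5).** Choose $\gamma$ with $\limsup k_n/\ell<\gamma<\hat\kappa$. By (7) there is $\xi>(2d)^{1/2}$ with $\hat J(\gamma,\xi)<d-1$. Let $j_0$ solve $j_0+\xi j_0^{1/2}=\gamma$.

Take the points $u$ of size $\gamma\ell$ whose shapes lie on the lattice of mesh $\ell^2$ in $\{w\ge0:\sum w_i\le L/2\}$. There are $L^{d-1-o(1)}$ of them, and all belong to the region. Any two of their boxes intersect in a box of size at most $\gamma\ell e^{-\ell^2}$. So whp no point of $\Pi$ lies in two of them.

The parts covered by only one box carry independent Poisson counts with means $\gamma\ell+o(1)$. By Stirling's formula, each count equals $\lfloor j_0\ell\rfloor$ with probability $L^{-\hat J(\gamma,\xi)+o(1)}$. Whp at least one does, and at that point $-\hat V_n(u)\ge\xi\ell^{1/2}$. Lemma 4 transfers this to the sample. □

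**PROOF OF THE COROLLARIES.** Suppose that $k_n\le2\kappa\ell$ and that $k_n$ and $x^2$ both have exact order $\ell$. Then $m\asymp\ell$ and $\sigma=k_n+O(1)$. By (12), Stirling's formula and Lemma 5,

$$Q_n(x)\asymp L^{d-1}\ell^{d-3/2}\exp[-J(k_n,x)].\tag{15}$$

With $\theta=xs^{-1/2}$,

$$\frac{\partial J}{\partial s}=(1+\theta/2)\log(1+\theta)-\theta>0,\qquad \frac{\partial J}{\partial(x^2/2)}=\frac{\log(1+\theta)}{\theta}.$$

For $x=t_n(t)$ we have $x^2/2=d\ell+(d-\frac12)\log\ell+O(1)$. Taylor's formula, (7) and the definition of $\kappa'$ give

$$J(\kappa\ell+\kappa'\log\ell,\,x)=(d-1)\ell+(d-\tfrac32)\log\ell+O(1).$$

So for $\kappa\ell/2\le k_n\le2\kappa\ell$ we get $\log Q_n(x)=-\omega_n\Delta_n+O(1)$, with $\omega_n$ bounded away from $0$ and $\infty$. If $\Delta_n\to\infty$, then $Q_n(x)\to0$, and the two limits in Corollary 1 follow.

If $\Delta_n\le C$ along a subsequence, raise $\varepsilon_n$ until $\Delta_n=C$. This leaves $c$ unchanged and can only increase the probabilities. Now $Q_n(x)\asymp1$, so they stay strictly below the stated limits. This proves Corollary 1.

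In Corollary 2, for fixed $\xi'>0$, (15) gives $Q_n(\xi'\ell^{1/2})=L^{d-1-J(\gamma,\xi')+o(1)}$. Also $G_n(\xi'\ell^{1/2})\to0$ when $\xi'>(2d)^{1/2}$. This yields the convergence in probability.

The function $Q_n$ jumps at the points $x_i=(i-k_n)(k_n(1-\varepsilon_n))^{-1/2}$, $i\in\mathbb N$. Near $\xi\ell^{1/2}$, (15) shows that $Q_n(x_i-)$ changes by a bounded factor from one $i$ to the next. So we can choose $i=i_n$ with $x_i\sim\xi\ell^{1/2}$ and $Q_n(x_i-)\asymp1$. By Lemmas 5 and 6,
$$Q_n(x_i)/Q_n(x_i-)\to q(\xi\gamma^{-1/2})<1.$$
Since (1) and (2) are uniform in $x$, both statistics have at $x_i$ an atom whose mass is bounded away from $0$. Linear transformations preserve this mass, which excludes a continuous limit. □

## REFERENCES

[1] ALDOUS, D. (1989). *Probability Approximations via the Poisson Clumping Heuristic*. Springer, New York.

[2] BOUSQUET, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* **334** 495–500.

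[3] CHAN, H. P. (2009). Maxima of moving sums in a Poisson random field. *Adv. Appl. Probab.* **41** 647–663.

[4] CHERNOZHUKOV, V., CHETVERIKOV, D. and KATO, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* **45** 2309–2352.

[5] CSÖRGŐ, M. and HORVÁTH, L. (1993). *Weighted Approximations in Probability and Statistics*. Wiley, Chichester.

[6] EICKER, F. (1979). The asymptotic distribution of the suprema of the standardized empirical processes. *Ann. Statist.* **7** 116–138.

[7] EINMAHL, J. H. J. (1987). *Multivariate Empirical Processes*. CWI Tract 32, Amsterdam.

[8] EINMAHL, J. H. J. (1996). Extension to higher dimensions of the Jaeschke–Eicker result on the standardized empirical process. *Comm. Statist. Theory Methods* **25** 813–822.

[9] EINMAHL, J. H. J. and MASON, D. M. (1988). Laws of the iterated logarithm in the tails for weighted uniform empirical processes. *Ann. Probab.* **16** 126–141.

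[10] JAESCHKE, D. (1979). The asymptotic distribution of the supremum of the standardized empirical distribution function on subintervals. *Ann. Statist.* **7** 108–115.

[11] KABLUCHKO, Z. and WANG, Y. (2014). Limiting distribution for the maximal standardized increment of a random walk. *Stochastic Process. Appl.* **124** 2824–2867.

[12] LAST, G. and PENROSE, M. (2018). *Lectures on the Poisson Process*. Cambridge Univ. Press.

[13] LEADBETTER, M. R., LINDGREN, G. and ROOTZÉN, H. (1983). *Extremes and Related Properties of Random Sequences and Processes*. Springer, New York.

[14] SOJA-KUKIEŁA, N. (2018). Extremes of multidimensional stationary Gaussian random fields. *Probab. Math. Statist.* **38** 191–207. (Numbering as in arXiv:1610.02888.)

[15] VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

[16] YING, A. and ZHOU, W.-X. (2019). On the asymptotic distribution of the scan statistic for empirical distributions. arXiv:1910.01809.
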